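\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SA}{\mathcal{A}}
\newcommand{\SC}{\mathcal{C}}
\newcommand{\SX}{\mathcal{X}}
\newcommand{\SY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rsel}{\mathrm{R^S}}
\newcommand{\phimin}{\phi_{\min}}
\newcommand{\rhomax}{\rho_{\max}}

\title{The exact complexity of combining a misclassification detector\\
with an out-of-distribution detector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Double-score methods decide whether to accept an input from two scores, one
detecting misclassifications and the other out-of-distribution (OOD) samples. A
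linear combination is optimal when the scores equal the conditional risk and the
likelihood ratio. In this paper, we determine what is achievable when each score
is an optimal detector for its own task but is known only up to a monotone
transformation. We consider all families of combination rules, and ask for a
selective risk within a factor $1+\eps$ of the optimum while the bound on the
false positive rate is relaxed by a factor $1+\delta$. We prove that the smallest
VC dimension of a family with this guarantee is exactly
\[
 2\left\lceil\, \max_{N=1,2,\dots} N\Big(1+\eps-\frac{\delta-\eps}{(\delta/\eps)^{1/N}-1}\Big)\right\rceil .
\]
The minimum is attained by staircases. In particular, the best common factor
available in dimension $2k$ or $2k+1$ is $1+1/(4k-2)$. The linear combination
guarantees no finite factor, and without the relaxation neither does any family
of finite dimension. Calibrating the misclassification score halves the required
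dimension, up to a logarithmic additive term.
\end{abstract}

\section{Introduction}

A classifier deployed in an open world has two reasons to abstain. The input may
be an in-distribution (ID) sample that is likely to be misclassified, or it may be
an out-of-distribution (OOD) sample. Franc, Prusa and Paplham~\cite{FPP23}
formalized this task by reject option models that minimize the selective risk
under bounds on the true and false positive rates (TPR and FPR), or on precision
and recall. Their optimal strategy thresholds a linear combination of the
conditional risk and the OOD/ID likelihood ratio. On this basis they proposed the
\emph{double-score method}, which takes the scores of two existing detectors and
tunes their linear combination on validation data.

Existing detectors, however, are designed and selected for how well they
\emph{rank} the inputs. A nearest-neighbor distance may have an optimal ROC curve
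and still be far from any multiple of the likelihood ratio. Chaudhuri and
Lopez-Paz~\cite{CL23} point out this mismatch of units and learn a nonlinear
transformation of the OOD score. Other proposals combine the scores
multiplicatively (SIRC~\cite{XB22}) or threshold each of them
separately~\cite{Li26}. The optimality guarantees known to us need more than good
rankings. The regret bound of~\cite{NMJK24} is in terms of the numerical errors of
the scores, the comparison of the linear rule with SIRC in~\cite{FPP24} assumes
exact scores, and the linear combination in~\cite{HS25} is justified under a
product form of the densities.

In this paper, we study how far the double-score method can be improved: given
two detectors that rank perfectly, how complex must the combination rule be to
approach the optimal strategy? Our contributions are as follows.
(i) We determine the minimal VC dimension of the rule exactly, for all tolerances
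on the selective risk and the FPR. The lower bound covers every family of rules,
whether or not the rules are monotone or parametric, and it allows randomization
and perfect tuning.
(ii) We show that staircases attain the minimum, whereas the linear combination
has no guarantee at all.
(iii) We show that calibrating the misclassification score saves asymptotically
one half of the dimension and no more.
(iv) We deduce that in the evaluation metric of~\cite{FPP23}, every family of
finite VC dimension can be worse than the optimum by an arbitrary factor.

\section{Double-score methods with rank-optimal scores}
\label{sec:main}

We use the OOD setup of~\cite{FPP23}. ID samples have a density $p_I(x,y)$ on
$\SX\times\SY$, where $\SY$ is finite, and OOD samples have a density $p_O(x)$.
An ID classifier $h$ and a nonnegative loss $\ell$ are fixed. The conditional risk
and the likelihood ratio are
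\[
 r(x)=\sum_{y\in\SY}p_I(y\mid x)\,\ell(y,h(x)),\qquad g(x)=\frac{p_O(x)}{p_I(x)},
\]
where $p_I(y\mid x)$ is specified for all $x$, and $g(x)=\infty$ if $p_I(x)=0$.
A selective function $c\colon\SX\to[0,1]$ gives the probability of acceptance. Its
TPR, FPR, accepted loss and selective risk are
\[
 \phi(c)=\int p_I\,c\,dx,\quad \rho(c)=\int p_O\,c\,dx,\quad
 E(c)=\int p_I\,r\,c\,dx,\quad \Rsel(c)=\frac{E(c)}{\phi(c)} .
\]
All functions are measurable, and the integrals are sums if $\SX$ is finite.

\begin{problem}[Bounded TPR-FPR model~\cite{FPP23}]\label{prob}
Given $\phimin>0$ and $\rhomax$, minimize $\Rsel(c)$ subject to
$\phi(c)\ge\phimin$ and $\rho(c)\le\rhomax$.
\end{problem}

A double-score method observes the input through
$s(x)=(s_r(x),s_g(x))\in\R^2$.

\begin{definition}[Rank-optimal scores]
The scores are \emph{rank-optimal} if $r=f_r\circ s_r$ and $g=f_g\circ s_g$ for
some nondecreasing $f_r,f_g\colon\R\to[0,\infty]$. The score $s_r$ is
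\emph{calibrated} if $s_r=r$.
\end{definition}

For rank-optimal scores, $s_r$ has the optimal risk-coverage curve~\cite{FPV23},
and $s_g$ has the optimal ROC curve by the Neyman--Pearson lemma. Moreover, $s(x)$
determines $r(x)$ and $g(x)$. Any loss of performance is therefore caused by the
combination rule alone.

We identify a double-score method with the family $\SA$ of Borel acceptance
regions $A\subseteq\R^2$ from which its tuning can choose. As selective functions
are stochastic, the method may use any element of
\[
 \SC(\SA)=\Big\{c(x)=\sum_{i=1}^{m} w_i\,\mathbf 1[s(x)\in A_i]\ \Big|\
 m\ge0,\ A_i\in\SA,\ w_i\ge 0,\ \sum_i w_i\le 1\Big\}.
\]
We measure the complexity of the method by the VC dimension of $\SA$. It governs
the amount of validation data needed to estimate $\phi$, $\rho$ and $E$ uniformly
over $\SC(\SA)$.

\begin{definition}[$(\eps,\delta)$-optimal family]\label{def:opt}
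Let $\eps,\delta>0$. A family $\SA$ is \emph{$(\eps,\delta)$-optimal} if in every
setup with rank-optimal scores, and for every selective function $c^*$ with
$\phi(c^*)>0$, there is $c\in\SC(\SA)$ such that
\begin{equation}\label{eq:guar}
 \phi(c)\ge\phi(c^*),\qquad \Rsel(c)\le(1+\eps)\,\Rsel(c^*),\qquad
 \rho(c)\le(1+\delta)\,\rho(c^*).
\end{equation}
We denote the smallest VC dimension of such a family by $D(\eps,\delta)$. If
\eqref{eq:guar} is required only in setups where $s_r$ is also calibrated, we
denote it by $D_{\rm cal}(\eps,\delta)$.
\end{definition}

Thus an $(\eps,\delta)$-optimal family solves Problem~\ref{prob} within a factor
$1+\eps$ at every feasible operating point, once $\rhomax$ is relaxed by a factor
$1+\delta$. Scaling $c$ down keeps it in $\SC(\SA)$ and changes neither $\Rsel(c)$
nor $\rho(c)/\phi(c)$. Hence we may always assume $\phi(c)=\phi(c^*)$
in~\eqref{eq:guar}.

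Our lower bounds use only simple setups. A \emph{counterexample for $\SA$ at
$\phimin$} is a setup with finite $\SX$, two labels, the 0/1 loss, the Bayes
classifier $h$ and rank-optimal scores, together with a solution $c^*$ of
Problem~\ref{prob} such that $\phi(c^*)=\phimin$, $\rho(c^*)=\rhomax$, and no
$c\in\SC(\SA)$ satisfies~\eqref{eq:guar}.

\paragraph{Relation to the Bounded Precision-Recall model}
If $\pi\in(0,1)$ is the OOD prior, the precision $\kappa(c)$ satisfies
$1/\kappa(c)-1=\frac{\pi}{1-\pi}\rho(c)/\phi(c)$. By the scaling argument,
Definition~\ref{def:opt} does not change if the factor $1+\delta$ is applied to
$1/\kappa-1$ instead of the FPR. The quantities $D$ and $D_{\rm cal}$ are therefore
the same for both bounded models of~\cite{FPP23}.

\subsection{Linear combination}

The acceptance regions of the method of~\cite{FPP23} are half-planes. Three inputs
suffice to show that this family is not $(\eps,\delta)$-optimal for any
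$\eps,\delta$.

\begin{proposition}\label{prop:linear}
Let $\SA$ be the family of all half-planes, $\phimin\in(0,1)$ and
$\eta\in(0,1/2)$. There is a setup with rank-optimal scores and $s_r=r$ in which
TPR $\phimin$, FPR $0$ and selective risk $\eta$ are attainable together, while
every $c\in\SC(\SA)$ with $\phi(c)\ge\phimin$ has
\[
 \Rsel(c)\ge\tfrac12(1-\phimin)(1-\rho(c)).
\]
\end{proposition}

\subsection{Two uncalibrated scores}

A \emph{lower set} is a subset of $\R$ which, with each point, contains all smaller
points. It is empty, an open or closed ray, or all of $\R$.

\begin{definition}[Staircase]
A \emph{$k$-staircase} is a union of $k$ sets $I_i\times J_i$, where $I_i$ and
$J_i$ are lower sets.
\end{definition}

A $k$-staircase accepts an input if both scores pass at least one of $k$ pairs of
thresholds. Define
\begin{equation}\label{eq:Gamma}
 \Gamma(\eps,\delta)=\max_{N=1,2,\dots}
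 N\Big(1+\eps-\frac{\delta-\eps}{(\delta/\eps)^{1/N}-1}\Big),\qquad
 K(\eps,\delta)=\lceil\Gamma(\eps,\delta)\rceil ,
\end{equation}
where the fraction is replaced by its limit $\eps N$ if $\delta=\eps$. The term
with $N=1$ equals $1$ and the terms with large $N$ are negative, so the maximum
exists and $K\ge1$. The following is our main result.

\begin{theorem}\label{thm:main}
For all $\eps,\delta>0$, we have $D(\eps,\delta)=2K$, where $K=K(\eps,\delta)$.
More precisely:
\begin{itemize}
\item[(a)] The family of $K$-staircases is $(\eps,\delta)$-optimal and has VC
dimension at most $2K$. The function $c$ in~\eqref{eq:guar} can be chosen to
randomize among at most four staircases.
\item[(b)] Every family of VC dimension less than $2K$ has a counterexample at
every $\phimin\in(0,1)$.
\end{itemize}
\end{theorem}

Consequently, every guarantee offered by some family of dimension at most $2k+1$
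is also offered by the $k$-staircases. The formula simplifies in several cases;
see also Tab.~\ref{tab}.

\begin{corollary}\label{cor:cases}
\mbox{}
\begin{itemize}
\item[(i)] For $k\ge1$, an $(\eps,\eps)$-optimal family of VC dimension at most
$2k+1$ exists if and only if $\eps\ge 1/(4k-2)$.
\item[(ii)] The $1$-staircases are $(\eps,\delta)$-optimal if and only if
$\eps\delta\ge1/4$.
\item[(iii)] Let $\Lambda=(\delta-\eps)/\ln(\delta/\eps)$ be the logarithmic mean
of the tolerances, with $\Lambda=\eps$ if $\delta=\eps$. Then
$D(\eps,\delta)=(1+o(1))/(2\Lambda)$ as $\max\{\eps,\delta\}\to0$.
\end{itemize}
\end{corollary}

\begin{table}[t]
\centering
\begin{tabular}{lcc}
\toprule
Family & VC dimension & Factor guaranteed in both $\Rsel$ and FPR\\
\midrule
Linear combination~\cite{FPP23} & $\le3$ & none\\
Two thresholds~\cite{Li26} ($1$-staircases) & $2$ & $3/2$\\
$2$-staircases & $4$ & $7/6$\\
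$3$-staircases & $6$ & $11/10$\\
$k$-staircases & $2k$ & $1+1/(4k-2)$\\
\midrule
Any family & $\le 2k+1$ & at least $1+1/(4k-2)$\\
\bottomrule
\end{tabular}
\caption{Worst-case factors for rank-optimal scores, with no loss of TPR. Every
family is allowed to randomize and is tuned with full knowledge of the
distributions.}
\label{tab}
\end{table}

The formula~\eqref{eq:Gamma} arises as follows. After introducing Lagrange
multipliers, the ideal rule accepts when $u+v\le1$, where $u$ and $v$ are multiples
of $r$ and $g$. A staircase with corners $(t_i,1-t_i)$ in these coordinates accepts
$(u,v)$ exactly when some $t_i$ lies in the interval $[u,1-v]$. We therefore need
few random points that pierce each interval with a prescribed probability. The only
obstruction is a collection of non-overlapping intervals whose prescribed
probabilities have a large sum, and $\Gamma$ is the largest such sum. For the lower
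bound, Ramsey's theorem provides scores on which an arbitrary family of dimension
$2k+1$ can serve essentially only $k$ of these intervals.

\paragraph{Relation to known techniques}
Proving simultaneous guarantees for two criteria by choosing a breakpoint has a
precedent in scheduling~\cite{SW97,ASSY99}. Our piercing points come from the
classical duality between piercing and packing of intervals, rounded by systematic
sampling~\cite{Madow49}. The use of Ramsey's theorem to bound the alternations of a
VC class is standard in model theory~\cite[Ch.~2]{Simon15}. We need a version of
this argument that loses no constant factor.

\subsection{One calibrated score}

In the experiments of~\cite{FPP23}, $s_r$ is derived from the maximum softmax
probability, which estimates $r$ itself, while $s_g$ has no probabilistic scale.
This motivates the case $s_r=r$.

\begin{theorem}\label{thm:cal}
There is an absolute constant $C$ such that for all $\eps,\delta>0$ and
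$K=K(\eps,\delta)$,
\[
 K\le D_{\rm cal}(\eps,\delta)\le K+C\log(K+1).
\]
Moreover, every family of VC dimension less than $K$ has a counterexample with
$s_r=r$ at every $\phimin\in(0,1)$.
\end{theorem}

The upper bound uses $(K+1)$-staircases whose thresholds on $s_r$ form a shifted
and rescaled copy of a fixed grid. Only the thresholds on $s_g$ are tuned
individually.

\subsection{Summary}

When both scores are exact, the optimal strategy of~\cite{FPP23} has two
parameters, apart from its randomization on the boundary, whatever accuracy is
required. Losing the scale of the OOD score raises the necessary dimension to
$K+O(\log (K+1))$, and losing both scales raises it to exactly $2K$. For example, a
tolerance of $1\%$ in both criteria gives $K=26$ and $D=52$.

\section{Consequences for evaluation and post-hoc tuning}
\label{sec:tuning}

\subsection{Selective risk at a target TPR and FPR}

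The metric proposed in~\cite{FPP23} is the smallest selective risk that a method
attains under the constraints of Problem~\ref{prob}. Its population version
corresponds to $\delta=0$, and $K(\eps,\delta)$ diverges as $\delta\to0$ for every
fixed $\eps$.

\begin{corollary}\label{cor:metric}
Let $\SA$ have finite VC dimension, and let $\phimin\in(0,1)$ and $F>1$. There are
a setup with rank-optimal scores and $s_r=r$, and a feasible bound $\rhomax$, such
that every $c\in\SC(\SA)$ satisfying the constraints of Problem~\ref{prob} has a
selective risk greater than $F$ times the optimum.
\end{corollary}

If $\SA$ contains all thresholds on $s_g$, then $\SC(\SA)$ does contain feasible
functions by the Neyman--Pearson lemma, so the statement is not vacuous. The
corollary applies to every rule given by a fixed formula with finitely many real
parameters, arithmetic operations and exponentials, because such rules have finite
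VC dimension~\cite{MS93}. This includes SIRC.

\subsection{Families adapted to the ID data}

The counterexamples that give the exact constants may have a very small optimal
risk and FPR. They also assume that $\SA$ is fixed before the ID distribution,
whereas scores are often normalized by their ID quantiles. A standard packing
argument shows that the order $1/d$ of the loss in dimension $d$ depends on neither
feature.

\begin{proposition}\label{prop:robust}
For every $d\ge1$, there are an ID distribution, a Bayes classifier and scores with
$s_r=r$ that have the following property. For every family $\SA$ of VC dimension at
most $d$, there are an OOD distribution making the scores rank-optimal and a
function $c^*$ with
\[
 \phi(c^*)=\tfrac12,\qquad \Rsel(c^*)\in[\tfrac18,\tfrac25],\qquad
 \rho(c^*)\in[\tfrac15,\tfrac34],
\]
such that \eqref{eq:guar} has no solution $c\in\SC(\SA)$ when
$\eps,\delta<1/(400d)$.
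\end{proposition}

\subsection{Tuning a staircase}

On a validation set of size $n$, it suffices to use corners whose coordinates are
observed score values. Discard the dominated corners and sort the rest by the first
coordinate. A corner $(a',b')$ that follows $(a,b)$ adds exactly the examples with
$a<s_r\le a'$ and $s_g\le b'$, where $a=-\infty$ for the first corner. Hence
$k$-staircases are paths in a layered acyclic graph with $O(kn^2)$ vertices, and
the empirical values of $\phi$, $\rho$ and $E$ are sums over edges. Mixtures of
staircases are unit flows. After fixing the empirical TPR to $\phimin$, the
empirical version of Problem~\ref{prob} over these mixtures is a linear program of
size polynomial in $n$ and $k$.

\section{Conclusions}

We determined the best guarantee that a double-score method of a given VC dimension
can offer when its two detectors are individually optimal. Staircases achieve this
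guarantee in every dimension and for every pair of tolerances, and they can be
tuned by linear programming. The optimality of the linear combination relies on the
numerical scales of both scores. Our results concern the worst case and do not
contradict the good performance of the linear rule on benchmarks. The exact value
of $D_{\rm cal}$, within the logarithmic gap of Theorem~\ref{thm:cal}, remains open.

\newpage
\section*{Supplementary material}

Appendix~\ref{app:A} proves the results of Sec.~\ref{sec:main}, and
Appendix~\ref{app:B} those of Sec.~\ref{sec:tuning}. Besides elementary convexity
and Hoeffding's inequality, we use two classical facts.
\begin{itemize}
\item \emph{Sauer's lemma}~\cite{Sauer72}. A family of VC dimension at most $d$
cuts out at most $\sum_{i\le d}\binom ni$ subsets, called traces, of an $n$-point
set. This number is at most $(n+1)^d$, and at most $(en/d)^d$ if $n\ge d\ge1$.
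\item \emph{Ramsey's theorem}~\cite{Ramsey30}. If the $m$-element subsets of
$\mathbb N$ are colored by finitely many colors, then some infinite set has all its
$m$-element subsets of the same color.
\end{itemize}

\appendix
\section{Proofs of the results from Sec.~\ref{sec:main}}
\label{app:A}

\subsection{Proof of Proposition~\ref{prop:linear}}

Here and below, any function $r\colon\SX\to[0,1/2]$ is realized by two labels, the
0/1 loss, $p_I(2\mid x)=r(x)$ and the Bayes classifier $h\equiv1$. Take the inputs
\[
\begin{array}{c|cccc}
 & p_I & p_O & r=s_r & s_g\\ \hline
 x_1 & \phimin & 0 & \eta & 1-2\eta\\
 x_2 & 0 & 1 & 0 & 1\\
 x_3 & 1-\phimin & 0 & 1/2 & 0
\end{array}
\]
The scores are rank-optimal, and accepting only $x_1$ attains the stated values.
The point $s(x_1)$ lies on the segment between $s(x_2)$ and $s(x_3)$, so a
half-plane containing it contains one of the endpoints. Thus
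$c(x_1)\le c(x_2)+c(x_3)$ for all $c\in\SC(\SA)$. Since $\rho(c)=c(x_2)$, the
assumption $\phi(c)\ge\phimin$ gives
\[
 \phi(c)\le\phimin\,\rho(c)+c(x_3)\le\phi(c)\rho(c)+c(x_3).
\]
Therefore
$\Rsel(c)\ge(1-\phimin)c(x_3)/(2\phi(c))\ge(1-\phimin)(1-\rho(c))/2$. \qed

\subsection{Proof of Theorem~\ref{thm:main}(a)}

We first introduce a coordinate in which the required piercing probability depends
only on the length of the interval. Let $L=\ln(\delta/\eps)$ and
\[
 T(\theta)=\frac{1-e^{-L\theta}}{1-e^{-L}}\quad(0\le\theta\le1),\qquad
 \psi(t)=1+\delta-\frac{\delta}{T(t)}\quad(0<t\le1),
\]
with $T(\theta)=\theta$ if $L=0$. The map $T$ is an increasing continuous bijection
of $[0,1]$. Direct substitution, using $\delta-\eps=\delta(1-e^{-L})$, gives
\begin{equation}\label{eq:T}
 T(\theta+t)=T(\theta)+e^{-L\theta}\,T(t),\qquad
 \delta-(\delta-\eps)T(\theta)=\delta e^{-L\theta}.
\end{equation}

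\begin{lemma}\label{lem:psi}
The function $\psi$ is continuous, increasing and concave, with $\psi(1)=1$ and
$\psi(t)\to-\infty$ as $t\to0$. We have $\Gamma=\max_N N\psi(1/N)$. If
$u=T(\theta)$ and $v=1-T(\theta')$, where $0\le\theta<\theta'\le1$, then
\begin{equation}\label{eq:key}
 1-(1+\eps)u-(1+\delta)v=(1-u-v)\,\psi(\theta'-\theta).
\end{equation}
\end{lemma}

\begin{proof}
Continuity, monotonicity and the behavior at the endpoints follow from the
properties of $T$. The function $\delta/T(t)$ equals $\delta/t$ if $L=0$,
$(\delta-\eps)\sum_{j\ge0}e^{-jLt}$ if $L>0$, and $(\eps-\delta)\sum_{j\ge1}e^{jLt}$
if $L<0$. It is convex in each case. For $L\neq0$, it also equals
$(\delta-\eps)+(\delta-\eps)/(e^{Lt}-1)$, which gives the formula for $\Gamma$; the
case $L=0$ is immediate. Finally, \eqref{eq:T} yields
$1-u-v=e^{-L\theta}T(\theta'-\theta)$, and the left side of~\eqref{eq:key} is
\[
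 (1+\delta)(1-u-v)-\big(\delta-(\delta-\eps)u\big)
 =(1+\delta)(1-u-v)-\delta e^{-L\theta}=(1-u-v)\,\psi(\theta'-\theta).\qedhere
\]
\end{proof}

We call $k$ random points $\theta_0,\dots,\theta_{k-1}\in[0,1]$ \emph{piercing} if
\[
 \Pr\big(\theta_i\in[\theta,\theta']\text{ for some }i\big)\ge\psi(\theta'-\theta)
 \qquad\text{whenever }0\le\theta<\theta'\le1 .
\]

\begin{lemma}\label{lem:pierce}
There exist $K$ piercing random points.
\end{lemma}

\begin{proof}
Let $H(0)=0$ and $H(\theta)=\max\{0,\max_N N\psi(\theta/N)\}$ for
$\theta\in(0,1]$. Only the finitely many $N$ with $\psi(1/N)>0$ matter. Hence $H$
is continuous and nondecreasing on $[0,1]$, and $H(1)=\Gamma$. We claim that
\begin{equation}\label{eq:H}
 H(\theta')-H(\theta)\ge\psi(\theta'-\theta)\qquad\text{for }\theta<\theta'.
\end{equation}
If $H(\theta)=0$, this follows from
$H(\theta')\ge\psi(\theta')\ge\psi(\theta'-\theta)$. Otherwise
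$H(\theta)=N\psi(\theta/N)$ for some $N$, and concavity gives
\[
 H(\theta')\ge(N+1)\,\psi\Big(\frac{\theta'}{N+1}\Big)
 \ge N\psi\Big(\frac\theta N\Big)+\psi(\theta'-\theta).
\]
Let $U$ be uniform on $(0,1)$. For $i=0,\dots,K-1$, let $\theta_i$ be the least
$\theta$ with $H(\theta)=\min\{U+i,\Gamma\}$. If $U+i$ lies in
$(H(\theta),H(\theta')]$, then $\theta_i\in(\theta,\theta']$. The former interval
is contained in $(0,K]$, so it contains one of the numbers $U+i$ with probability
$\min\{1,H(\theta')-H(\theta)\}$. By~\eqref{eq:H} and $\psi\le1$, this is at least
$\psi(\theta'-\theta)$.
\end{proof}

Fix a setup with rank-optimal scores and $k$ piercing random points. For
$\alpha,\beta\ge0$, define the random $k$-staircase
\[
 A_{\alpha,\beta}=\bigcup_{i=0}^{k-1}\big\{z\in\R^2 \mid
 \alpha f_r(z_1)\le T(\theta_i),\ \ \beta f_g(z_2)\le1-T(\theta_i)\big\},
\]
with the convention $0\cdot\infty=0$. We call a family of $k$-staircases
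\emph{closed} if it contains every $k$-staircase whose indicator is a pointwise
limit of indicators of its members.

\begin{lemma}\label{lem:dual}
Let $\SA$ be a closed family of $k$-staircases that contains all realizations of
$A_{\alpha,\beta}$ for all $\alpha,\beta\ge0$. Then, for every $c^*$ with
$\phi(c^*)>0$, some $c\in\SC(\SA)$ using at most four regions
satisfies~\eqref{eq:guar}.
\end{lemma}

\begin{proof}
Write $c_A(x)=\mathbf 1[s(x)\in A]$. Let $V\subset\R^3$ consist of the origin and
the triples $(\phi(c_A),E(c_A),\rho(c_A))$ for $A\in\SA$. Lower sets are totally
ordered by inclusion. Every sequence in $\SA$ therefore has a subsequence along
which each of the $2k$ defining lower sets is monotone. This subsequence converges
pointwise to a $k$-staircase, which belongs to $\SA$. As $r$ is bounded, dominated
convergence shows that $V$ is compact, and so is its convex hull.

By Carath\'eodory's theorem, it suffices to show that the convex hull of $V$ meets
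\[
 Q=\{q\in\R^3\mid q_1\ge\phi(c^*),\ q_2\le(1+\eps)E(c^*),\
 q_3\le(1+\delta)\rho(c^*)\}.
\]
Suppose it does not. Then some functional $\lambda q_1-\alpha q_2-\beta q_3$ has
its maximum on $V$ strictly below its infimum on $Q$. The infimum is finite, so
$\lambda,\alpha,\beta\ge0$. It is positive because $0\in V$, so $\lambda>0$, and we
normalize $\lambda=1$. Thus
\begin{equation}\label{eq:sep}
 \sup_{A\in\SA}\big[\phi(c_A)-\alpha E(c_A)-\beta\rho(c_A)\big]
 <\phi(c^*)-\alpha(1+\eps)E(c^*)-\beta(1+\delta)\rho(c^*).
\end{equation}
Put $u=\alpha r$, $v=\beta g$ and $A=A_{\alpha,\beta}$. An input is accepted by $A$
if and only if $u\le T(\theta_i)\le1-v$ for some $i$. In particular, inputs with
$u+v>1$ are never accepted. If $\beta>0$, this includes all inputs with $p_I=0$.
So, for any $\beta\ge0$, the bracket in~\eqref{eq:sep} equals
$\int_{p_I>0}p_I\,c_A\,(1-u-v)\,dx$. For every $x$ with $p_I(x)>0$,
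\[
 \mathbb E[c_A(x)]\,(1-u-v)\ \ge\ \max\{0,\,1-(1+\eps)u-(1+\delta)v\}.
\]
Indeed, both sides vanish if $u+v\ge1$. If $u+v<1$, write $u=T(\theta)$ and
$1-v=T(\theta')$ with $\theta<\theta'$, and apply the piercing property
and~\eqref{eq:key}. Hence the expected value of the bracket is at least
\[
 \int_{p_I>0}p_I\,c^*\,\big(1-(1+\eps)u-(1+\delta)v\big)\,dx .
\]
Since $\int_{p_I>0}p_I\,g\,c^*\,dx\le\rho(c^*)$, this is at least the right side
of~\eqref{eq:sep}, a contradiction.
\end{proof}

Lemmas~\ref{lem:pierce} and~\ref{lem:dual} show that the family of all
$K$-staircases is $(\eps,\delta)$-optimal. It remains to bound its VC dimension. In
a shattered set, no point dominates another in both coordinates. The points can
therefore be ordered so that the first coordinate increases and the second
decreases. Each set $I_i\times J_i$ contains a run of consecutive points in this
order. The pattern $1010\cdots1$ on $2K+1$ points has $K+1$ runs of ones, so it is
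not realized. \qed

\subsection{Proof of Theorem~\ref{thm:main}(b)}

Let $N$ attain the maximum in~\eqref{eq:Gamma}. Put $t_j=T(j/N)$ for $0\le j\le N$
and $\Delta_j=t_j-t_{j-1}>0$ for $1\le j\le N$. The next lemma reduces the
construction of a counterexample to a combinatorial property of $\SA$. The sets
$G_j$ will hold the inputs worth accepting, and $B$ heavy inputs that separate
them.

\begin{lemma}\label{lem:hard}
Let $G_1,\dots,G_N,B\subset\R^2$ be disjoint finite sets with all $G_j$ nonempty.
Let $u,v$ map their union to $[0,1]$, and let $0\le\gamma<\Gamma$. Assume that
\begin{itemize}
\item[(1)] $u$ is a nondecreasing function of the first coordinate, and $v$ is a
nondecreasing function of the second;
\item[(2)] $(u,v)=(t_{j-1},1-t_j)$ on $G_j$, and $u+v=1$ on $B$;
\item[(3)] every $A\in\SA$ disjoint from $B$ satisfies
$\sum_j|A\cap G_j|/|G_j|\le\gamma$.
\end{itemize}
Then $\SA$ has a counterexample at every $\phimin\in(0,1)$. If $u(z)=2z_1$ for all
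$z$, the counterexample can be chosen with $s_r=r$.
\end{lemma}

\begin{proof}
Let $m_j=(1+\eps)t_{j-1}+(1+\delta)(1-t_j)$. By~\eqref{eq:key},
$\sum_j(1-m_j)/\Delta_j=N\psi(1/N)=\Gamma$. Choose $\eta>0$ so small that
\begin{equation}\label{eq:eta}
 \sum_{j=1}^N\frac{1-(1+\eta)m_j}{\Delta_j}>\gamma .
\end{equation}

\emph{The setup.} The inputs are the points $z$ of $G_1\cup\dots\cup G_N\cup B$ and
two further inputs $x_0,x_1$. For a parameter $\omega>0$, set
\[
 s(z)=z,\quad r(z)=\frac{u(z)}2,\quad p_O(z)=v(z)\,p_I(z),\quad
 p_I(z)=\begin{cases}\omega/(\Delta_j|G_j|)&\text{if }z\in G_j,\\
 \omega N/\eta&\text{if }z\in B.\end{cases}
\]
Let $r(x_0)=p_O(x_0)=0$ and $p_I(x_0)=\phimin-\omega\sum_j1/\Delta_j$. Let
$r(x_1)=1/2$, and give $x_1$ all the remaining ID and OOD probability. As
$\omega\to0$, we have $p_I(x_1)\to1-\phimin$ and $p_O(x_1)\to1$. Fix $\omega$ so
small that $p_I(x_0)>0$, $p_I(x_1)>0$ and $g(x_1)>1$.

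Give $x_0$ scores smaller than all others and $x_1$ scores larger than all others.
If $u(z)=2z_1$, take $s_r(x_0)=0$ and $s_r(x_1)=1/2$ instead, so that $s_r=r$. By
(1), the scores are rank-optimal.

Let $c^*$ accept exactly $x_0$ and the sets $G_j$. Then $\phi(c^*)=\phimin$, and we
put $\rhomax=\rho(c^*)$. The function $c^*$ accepts exactly the inputs with
$1-2r-g>0$, so it maximizes $\phi-2E-\rho$. Any feasible $c$, scaled down to TPR
$\phimin$, thus has $E(c)\ge E(c^*)$. Hence $c^*$ solves Problem~\ref{prob}.

\emph{The failure of $\SA$.} Consider the linear functional
\[
 W(c)=\phi(c)-(1+\eta)\big(2E(c)+\rho(c)\big)
 =\sum_x p_I(x)\,c(x)\big[1-(1+\eta)(2r(x)+g(x))\big].
\]
Accepting $x_0$ contributes $p_I(x_0)$, and accepting $x_1$ contributes a negative
amount. A point of $G_j$ contributes at most $\omega/|G_j|$, so all the sets $G_j$
together contribute at most $\omega N$. Each point of $B$ contributes $-\omega N$.
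A region that meets $B$ therefore has $W\le p_I(x_0)$, and by (3) every other
region of $\SA$ has $W\le p_I(x_0)+\omega\gamma$. The last bound is positive, so it
holds for all $c\in\SC(\SA)$.

Suppose that some $c\in\SC(\SA)$ satisfies~\eqref{eq:guar}. After scaling,
$\phi(c)=\phi(c^*)$, $E(c)\le(1+\eps)E(c^*)$ and $\rho(c)\le(1+\delta)\rho(c^*)$.
By~\eqref{eq:eta},
\[
 W(c)\ge p_I(x_0)+\omega\sum_j\frac{1-(1+\eta)m_j}{\Delta_j}
 >p_I(x_0)+\omega\gamma,
\]
a contradiction.
\end{proof}

Now let $\SA$ have VC dimension less than $2K$. Consider the points $(i,-i)$ for
$i\in\mathbb N$, ordered by $i$. No $2K$ of them are shattered. Color each
$2K$-element subset by a word in $\{0,1\}^{2K}$ that is not the membership pattern
of any $A\in\SA$ on it. By Ramsey's theorem, there are an infinite subset $P$ of
the points and a single word $\sigma$ such that no $A\in\SA$ has the pattern
$\sigma$ on any $2K$ points of $P$.

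Since $K-1<\Gamma$, we can choose an integer $M\ge2K$ with
$\gamma:=K-1+2KN/M<\Gamma$. Split the first $(2N+1)M$ points of $P$ into
consecutive blocks
\[
 B_0,\ G_1,\ B_1,\ G_2,\ \dots,\ G_N,\ B_N
\]
of size $M$, and let $B=\bigcup_jB_j$. Set $(u,v)=(t_j,1-t_j)$ on $B_j$ and
$(u,v)=(t_{j-1},1-t_j)$ on $G_j$. Along the sequence, $u$ is nondecreasing and $v$
is nonincreasing, so conditions (1) and (2) of Lemma~\ref{lem:hard} hold.

To verify (3), let $A\in\SA$ be disjoint from $B$. Suppose that $A$ contains at
least $2K$ points from each of $K$ blocks $G_{j_1},\dots,G_{j_K}$, where
$j_1<\dots<j_K$. A word of length $2K$ has at most $K$ runs of ones, so
\[
 \sigma=0^{a_0}1^{b_1}0^{a_1}\cdots1^{b_K}0^{a_K}
\]
with all exponents between $0$ and $2K$. Take $a_0$ points from $B_0$ and, for each
$i=1,\dots,K$, take $b_i$ points from $A\cap G_{j_i}$ and $a_i$ points from
$B_{j_i}$. On these $2K$ points of $P$, the set $A$ has the pattern $\sigma$, which
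is impossible.

Thus at most $K-1$ blocks $G_j$ contain $2K$ or more points of $A$. It follows that
$\sum_j|A\cap G_j|/M\le K-1+2KN/M=\gamma$, and Lemma~\ref{lem:hard} applies. \qed

\subsection{Proof of Corollary~\ref{cor:cases}}

(i) By Theorem~\ref{thm:main}, such a family exists if and only if
$\Gamma(\eps,\eps)\le k$, that is, $\eps N(N-1)\ge N-k$ for all $N$. The choice
$N=2k$ forces $\eps\ge1/(4k-2)$. This is also sufficient, because for all integers
$N$,
\[
 N(N-1)-(4k-2)(N-k)=(N-2k)(N-2k+1)\ge0 .
\]

(ii) By Theorem~\ref{thm:main}, the $1$-staircases are $(\eps,\delta)$-optimal if
and only if $\psi(1/N)\le1/N$ for all $N$. The function $\psi(t)-t$ is concave and
vanishes at $t=1$. If it is positive at some $t<1/2$, it is therefore positive at
$1/2$, so only $N=2$ needs to be checked. From $1/T(1/2)=1+\sqrt{\eps/\delta}$ we
get $\psi(1/2)=1-\sqrt{\eps\delta}$, which is at most $1/2$ exactly when
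$\eps\delta\ge1/4$.

(iii) The terms in~\eqref{eq:Gamma} are symmetric in $\eps$ and $\delta$, so assume
$\delta\ge\eps$. The inequalities $1/a-1/2\le1/(e^a-1)\le1/a$ for $a>0$ give
\[
 1-\Lambda N\le\psi(1/N)\le1+\delta-\Lambda N ,
\]
and these bounds also hold for $\delta=\eps$. Multiplying by $N$ and maximizing
over integers, we obtain
$1/(4\Lambda)-\Lambda/4\le\Gamma\le(1+\delta)^2/(4\Lambda)$. The claim follows
because $\Lambda\le\delta\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:cal}}

\paragraph{Lower bound}
Let $\SA$ have VC dimension at most $K-1$, and let $N$ and $t_j$ be as in
Lemma~\ref{lem:hard}. For an integer $Z$, consider $N$ columns of points
\[
 z_{j,l}=\big(t_{j-1}/2,\ (N-j)Z+l\big),\qquad 1\le j\le N,\quad 1\le l\le Z .
\]
Choose $l_1,\dots,l_N$ independently and uniformly from $\{1,\dots,Z\}$. We say
that $A$ \emph{matches} column $j$ if the highest point of $A$ in this column is
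$z_{j,l_j}$. A fixed trace matches $K$ or more columns with probability at most
$2^NZ^{-K}$. By Sauer's lemma, there are at most $(NZ+1)^{K-1}$ traces. For large
$Z$, the product of these two bounds is less than $1$. Hence we can fix
$l_1,\dots,l_N$ so that every $A\in\SA$ matches at most $K-1$ columns.

Let $G_j=\{z_{j,l_j}\}$ and $B=\{z_{j,l}\mid 1\le j\le N,\ l>l_j\}$. In column $j$,
set $u=t_{j-1}$, and set $v=1-t_j$ on $G_j$ and $v=1-t_{j-1}$ on $B$. Column $j-1$
lies entirely above column $j$, so $v$ is nondecreasing in the second coordinate.
Also $u(z)=2z_1$. If $A$ avoids $B$ and contains $G_j$, then it matches column $j$.
Thus Lemma~\ref{lem:hard} applies with $\gamma=K-1$ and gives a counterexample with
$s_r=r$.

\paragraph{Upper bound}
Let $k=K+1$. For an integer $n\ge1$ and $t\in[1/(n+1),1/n]$, we have
$\psi(t)\le\psi(1/n)\le\min\{1,K/n\}$. Consequently,
\[
 \psi(t)/t\le(n+1)\min\{1,K/n\}\le K+1=k .
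\]
Let $U$ be uniform on $(0,1)$ and $\theta_i=(U+i)/k$ for $i=0,\dots,k-1$. These
points hit a subinterval of $[0,1]$ of length $t$ with probability
$\min\{1,kt\}\ge\psi(t)$, so they are piercing.

Let $\SA_0$ consist of the sets
\[
 \bigcup_{i=0}^{k-1}\big(-\infty,\ a+b\,T(i/k)\big]\times J_i,
 \qquad a,b\in\R,\quad J_i\text{ lower sets}.
\]
Let $\SA$ consist of all $k$-staircases whose trace on each finite set is also the
trace of some member of $\SA_0$. The family $\SA$ is closed and has the same VC
dimension as $\SA_0$. For calibrated $s_r$, we may take $f_r(z_1)=\max\{z_1,0\}$.
By~\eqref{eq:T},
\[
 T(\theta_i)=T(U/k)+e^{-LU/k}\,T(i/k),
\]
so $A_{\alpha,\beta}\in\SA_0$ for $\alpha>0$. Taking $b=0$ and $a$ large shows that
$A_{0,\beta}\in\SA$. By Lemma~\ref{lem:dual}, the family $\SA$
achieves~\eqref{eq:guar} in every setup with rank-optimal scores and $s_r=r$.

Suppose that $\SA_0$ shatters $n$ points. Consider the $nk$ comparisons
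$z_1\le a+b\,T(i/k)$, one for each point $z$ and each $i$. They specify which of
the planar points $(T(i/k),z_1)$ lie in a certain half-plane. Half-planes have VC
dimension $3$, so there are at most $(nk+1)^3$ joint outcomes.

Fix one outcome. Points that pass no comparison are rejected. The others form at
most $k$ groups according to the set of comparisons they pass, because these sets
are nested. Within a group, a point is accepted if and only if its second
coordinate lies in a common lower set. A group of size $m$ thus admits at most
$m+1\le\frac43(\frac32)^m$ patterns. Altogether,
\[
 2^n\le(nk+1)^3\,(4/3)^k\,(3/2)^n,\qquad\text{that is,}\qquad
 n\le k+3\log_{4/3}(nk+1).
\]
This implies first $n=O(k)$, and then $n\le k+O(\log k)$. \qed

\section{Proofs of the results from Sec.~\ref{sec:tuning}}
\label{app:B}

\subsection{Proof of Corollary~\ref{cor:metric}}

Put $\eps=F-1$. For each fixed $N$, the $N$-th term in~\eqref{eq:Gamma} tends to
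$N$ as $\delta\to0$. Hence there is $\delta>0$ for which $K(\eps,\delta)$ exceeds
the VC dimension of $\SA$. Take the counterexample given by Theorem~\ref{thm:cal}.
A feasible $c\in\SC(\SA)$ satisfies the first and the third inequality
in~\eqref{eq:guar}, so it violates the second. \qed

\subsection{Proof of Proposition~\ref{prop:robust}}

Let $n=100d$, $\SX=\{1,\dots,n\}$, $p_I(j)=1/n$, $r(j)=j/(2n)$ and
$s(j)=(r(j),-j)$. For $\sigma\in\{-1,1\}^n$ with $\sum_j\sigma_j=0$, define
\[
 g(j)=\frac{2n-2j+1+\sigma_j}{n},\qquad p_O(j)=\frac{g(j)}n .
\]
The function $g$ is nonnegative, nonincreasing in $j$, and has mean $1$. Thus $p_O$
is a distribution and the scores are rank-optimal. Every $c$ with $\phi(c)=1/2$
satisfies
\begin{equation}\label{eq:pack}
 4E(c)+\rho(c)=1+\frac1{2n}+\frac1{n^2}\sum_j\sigma_j\,c(j).
\end{equation}
Let $c^*$ be the indicator of $S=\{j\mid\sigma_j=-1\}$. Then $\phi(c^*)=1/2$ and
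$4E(c^*)+\rho(c^*)=1$. The risk $\Rsel(c^*)$ is the average of $r$ over $n/2$
inputs, so it lies between $1/8$ and $3/8+1/(4n)\le2/5$. Therefore
$\rho(c^*)=1-2\Rsel(c^*)\in[1/5,3/4]$.

The family $\SA$ has at most $(100e)^d$ traces on the $n$ score points. By
Hoeffding's inequality, at most $2^ne^{-n/8}$ subsets lie within Hamming distance
$n/4$ of a given trace. At least $2^n/(n+1)$ subsets have size $n/2$, and
\[
 (100e)^d\,e^{-12.5d}<101^{-d}\le\frac1{n+1}.
\]
We can therefore choose $S$ at distance more than $n/4$ from every trace. It is
also at distance $n/2$ from the empty set. For $S'\subseteq\SX$, we have
$\sum_{j\in S'}\sigma_j=|S'\triangle S|-n/2$, and hence
$\sum_j\sigma_jc(j)\ge-n/4$ for all $c\in\SC(\SA)$.

If $c\in\SC(\SA)$ satisfies~\eqref{eq:guar}, scale it so that $\phi(c)=1/2$.
Then~\eqref{eq:pack} gives
\[
 1+\max\{\eps,\delta\}\ \ge\ 4E(c)+\rho(c)\ \ge\ 1+\frac1{4n},
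\]
so $\max\{\eps,\delta\}\ge1/(400d)$. \qed

\end{document}
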